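# Gaussian Features Have the Lowest Double Descent Peak Among All Finite-Rank Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of ridgeless regression with a rank-$M$ kernel blows up when the sample size $N$ approaches $M$. We determine how mild this blow-up can be. Uniformly over all kernels and input distributions, the variance on full-rank samples is asymptotically at least as large, in distribution, as for Gaussian features. This includes $M=N$, where the variance does not concentrate. The result rests on a theorem about random matrices: over all real $N\times N$ matrices with i.i.d. isotropic rows, the supremum of $\mathbb P(s_{\min}\ge t/\sqrt N)$ converges to Edelman's Gaussian value $e^{-t-t^2/2}$. No independence within a row, concentration, anti-concentration or higher moment is assumed.

## 1 Introduction

Cheng, Lucchi, Dokmanić, Kratsios and Belius [1] bound the test error of finite-rank kernel ridge regression (KRR) from both sides when $N$ is much larger than $M$. They expect that the blow-up of the ridgeless variance at $M=N$ can be proved for every finite-rank kernel. In expectation, such a bound follows from Mourtada [2] and Holzmüller [3]. At the threshold, however, even the Gaussian variance has infinite mean, and the height of the peak has to be described by its distribution.

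That distribution depends strongly on the kernel. Gaussian features give a peak of order $M$, while Fourier features on the circle give one that is exponentially large in $\sqrt M$ [4]. So no limit law holds for all kernels. The question that does make sense for all of them is whether any kernel has a lower peak than the Gaussian one. We prove that none does.

**Contribution.**

(i) **Optimal lower bound in distribution:** the Gaussian variance is asymptotically the stochastically smallest, uniformly in the ratio of $M$ to $N$ (Theorem 4.1).

(ii) **Edelman's law is extremal:** among square matrices with i.i.d. isotropic rows, the Gaussian matrix asymptotically has the stochastically largest bottom singular values, jointly (Theorem 4.2).

(iii) **A structure theorem:** whenever the peak is of order $M$, the functions that vanish at all but a few training inputs take conditionally Gaussian values at a new input (Theorem 4.3).

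*Table 1: Results on the variance or the least singular value.*

| Assumptions / results | [1] | [2, 3] | Tatarko [5] | Tao–Vu [6] | This paper |
|---|---|---|---|---|---|
| Dependent features | ✓ | ✓ | ✗ | ✗ | ✓ |
| Second moments only | ✗ | ✓ | ✓ | ✗ | ✓ |
| Covers $M=N$ | ✗ | ✓ | ✓ | ✓ | ✓ |
| Bound in probability | ✓ | ✗ | ✓ | ✓ | ✓ |
| Sharp in distribution at $M=N$ | ✗ | ✗ | ✗ | ✓ | ✓ |

**Organization of Paper.** Section 2 describes applications and Section 3 fixes the setting. The theorems are stated in Section 4 and compared with earlier work in Section 5. Appendices A and B collect notation and standard tools, and Appendix C contains the proofs.

## 2 Applications

**Application: Frozen Networks and Random Features.** Training only the last layer of a network is regression with a finite-rank kernel. Suppose the features were pre-trained or sampled independently of the training set. Our bounds are uniform in the kernel, so they apply conditionally on the features. No architecture and no pre-training can therefore make a full-rank least-squares fit asymptotically less sensitive to label noise than Gaussian features do.

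**Application: Random Linear Systems.** Draw $N$ equations in $N$ unknowns independently from any isotropic law. With probability at least $1-e^{-t-t^2/2}-o(1)$, the system is singular or its inverse has norm larger than $\sqrt N/t$. This covers interpolation at random nodes in an arbitrary orthonormal system.

## 3 Preliminary

### 3.1 The Data and the Kernel

Let $K(\omega,\omega')=\sum_{k=1}^M\lambda_k\psi_k(\omega)\psi_k(\omega')$, where $\lambda_k>0$ and the $\psi_k$ are real and orthonormal in $L^2_\rho$. The inputs $\omega_1,\dots,\omega_N$ are i.i.d. with law $\rho$. The labels carry independent centered noise of variance $\sigma^2>0$.

Let $A$ be the $N\times M$ matrix with rows $x_i=(\psi_k(\omega_i))_{k\le M}$. The only property of their common law $\mu$ that we use is
$$\int xx^\top d\mu(x)\preceq I. \tag{1}$$
Suprema over $\mu$ range over all laws satisfying (1). We put $a=M-N$ and list the $\min(M,N)$ singular values in increasing order, $s_1\le s_2\le\cdots$.

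### 3.2 The Variance

As in [1], the test error is the sum of a bias and a variance, and the variance is a function of the training inputs. We take the ridgeless limit. Put $\mathcal V(A)=\|A^+\|_F^2$ if $A$ has full rank, and $\mathcal V(A)=\infty$ otherwise.

Suppose $A$ has full rank. The map from labels to fitted coefficients in the basis $(\psi_k)$ is $A^+$ if $N\ge M$, and is a right inverse of $A$ if $N\le M$. Hence
$$\text{test error}\ \ge\ \text{variance}\ \ge\ \sigma^2\,\mathcal V(A). \tag{2}$$

### 3.3 The Gaussian Benchmark

Let $G$ be a standard Gaussian $N\times M$ matrix. The linear kernel on $\mathcal N(0,I_M)$ inputs has variance exactly $\sigma^2\mathcal V(G)$.

Fix $a$ and let $N\to\infty$. By Ramírez and Rider [7, Theorem 1 and Lemma 6], the variables $1/(Ns_l(G)^2)$ converge jointly in law to a summable sequence $\gamma_1>\gamma_2>\dots>0$, and $\mathcal V(G)/N$ converges in law to $\sum_l\gamma_l$. For $a=0$, Edelman [8] showed that $\mathbb P(\gamma_1\le t^{-2})=e^{-t-t^2/2}$.

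**Definition 3.1 (Gaussian scale mixtures).** $\mathcal M_r$ is the set of laws of $\sqrt\zeta\,\Theta^{1/2}g$ on $\mathbb R^r$. Here $g$ is standard Gaussian, $\zeta\ge0$ is independent of $g$ with $\mathbb E\zeta\le1$, and $0\preceq\Theta\preceq I$ is deterministic.

This set is compact in the Prokhorov metric, which is the distance between laws used below.

## 4 Main Result

**Theorem 4.1 (Gaussian features minimize the variance).** For every $\varepsilon>0$ there is $n_0$ such that, for all $M,N\ge n_0$, every $\rho$, every rank-$M$ kernel and every $\tau>0$,
$$\mathbb P\big(A\text{ has full rank and variance}\le\sigma^2\tau\big)\ \le\ \mathbb P\big(\mathcal V(G)\le(1+\varepsilon)\tau\big)+\varepsilon .$$

**Theorem 4.2 (The Gaussian hard edge is extremal).** Fix $a\ge0$ and $t_1,\dots,t_{l_0}>0$. Then
$$\limsup_{N\to\infty}\ \sup_\mu\ \mathbb P\big(\sqrt N s_l(A)\ge t_l\text{ for all }l\le l_0\big)\le\mathbb P\big(\gamma_l\le t_l^{-2}\text{ for all }l\le l_0\big).$$
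In particular, for square matrices and every $t>0$,
$$\lim_{N\to\infty}\ \sup_\mu\ \mathbb P\big(s_{\min}(A)\ge t/\sqrt N\big)=e^{-t-t^2/2}.$$

For $b>0$, define the event of good conditioning
$$\mathcal E=\{s_1(A)^2\ge1/(bN)\}\ \text{ if }a\ge0,\qquad \mathcal E=\{\mathcal V(A)\le bN\}\ \text{ if }a<0 .$$
In both cases $\mathcal V(A)\le bN$ implies $\mathcal E$.

**Theorem 4.3 (Good conditioning forces Gaussian structure).** Fix $a\in\mathbb Z$, $b,\varepsilon>0$ and an integer $r>|a|$. Let $V$ be an $M\times(r+a)$ matrix with orthonormal columns orthogonal to $x_1,\dots,x_{N-r}$, chosen as a function of these rows. Let $\mu_V$ be the image of $\mu$ under $V^\top$. Then
$$\lim_{N\to\infty}\ \sup_{\mu}\ \mathbb P\big(\mathcal E\text{ and }\operatorname{dist}(\mu_V,\mathcal M_{r+a})>\varepsilon\big)=0 .$$

*Sketch of proof.* Reveal the rows one at a time and project $\mu$ onto their shrinking null space.

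1. Conditioning on $\mathcal E$ costs bounded entropy. At most dimensions, this forces the projected directions to be nearly isotropic, with small fourth moments of overlaps (Appendix C.2).
2. For such directions, every vector in a much smaller null space has conditionally Gaussian projections. Their variance is a quadratic form in the direction (Appendix C.1).
3. If that form were not constant, sampling fluctuations would accumulate over the many rows and distort the projected lengths. Good conditioning excludes this (Appendix C.3).
4. The last $r$ rows are therefore a Gaussian scale mixture, and Jensen's inequality shows that a random scale can only hurt (Appendix C.4). ∎

**Remark 4.4.** As already noted in [3], full rank is necessary. The histogram kernel with $M$ equally likely cells has variance at most $\sigma^2$ for every $N$. At $N=M$ it almost never interpolates.

## 5 Discussion

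### 5.1 Elaboration on Main Result

**Sharpness.** Gaussian features are among the competitors, so the bounds cannot be improved asymptotically.

**The two regimes.** When $|a|\to\infty$, the Gaussian variance concentrates and a short determinant argument suffices (Lemma C.7). The difficulty lies at bounded $a$. There, replacing one row by a Gaussian row has no definite effect. For example, the last row has a favorable distance to the span of the others if its projection on their unit normal is $\pm1$. Theorem 4.3 shows that a well-conditioned i.i.d. design cannot arrange such projections.

### 5.2 Comparison with Prior Works

**Kernel regression.** Under almost sure full rank, [2, 3] prove that the expected variance is at least $\sigma^2\min(M,N)/(|a|+1)$. Lemma C.7 is a higher-moment version of their leave-one-out arguments. The high-probability bounds of [1] require sub-Gaussian eigenfunctions and $N\gg M$.

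**Least singular values.** For i.i.d. entries, Rudelson and Vershynin [9] proved $s_{\min}=O(N^{-1/2})$ in probability. Tatarko [5] obtained $\mathbb P(s_{\min}>t/\sqrt N)\le Ct^{-1/2}+CN^{-1/2}$ under a second moment. Tao and Vu [6] proved Edelman's law under a high moment assumption. All three use independence within rows. For general i.i.d. rows, Gregoratti and Maran [10] bound $\mathbb P(s_{\min}<\varepsilon)$ from below as $\varepsilon\to0$ in fixed dimension. Recent work on the Spielman–Teng conjecture [11] concerns the opposite tail for sign matrices. We know of no earlier bound for $s_{\min}$ under (1) alone that has even the correct order $N^{-1/2}$.

**Techniques.** The passage from the last $r$ rows to the whole matrix follows the sampling idea of [6]. Lemma C.1 uses Eldan's stochastic localization [12], in the form given by El Alaoui and Montanari [13]. It is an analogue, for non-Gaussian directions, of the central limit theorems for cavity fields (see [14]). Property (10) below is the weak concentration of quadratic forms that Yaskov [15] relates to the Marchenko–Pastur law. Here it is derived from good conditioning.

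### 5.3 Future Research Direction

The proof uses compactness and gives no rate for $n_0(\varepsilon)$. For $a<0$, it compares individual singular values only on the event $\mathcal V(A)=O(N)$. This suffices for Theorem 4.1, but we do not prove Theorem 4.2 for tall matrices.

# Appendix

## A Glossary

| Notation | Meaning |
|---|---|
| $\mathcal F_j$ | $\sigma$-field of the first $M-j$ rows |
| $W_j$, $P_j$ | null space of these rows, and the orthogonal projection onto it |
| $\mu_j$ | image of $\mu$ under $P_j$, viewed as a law on $W_j$ |
| $R_j(x)$ | $\lvert P_jx\rvert^2/j$ |
| $x',z',u',X'$ | independent copies of $x,z,u,X$ |
| $g$; $Z,Z'$ | standard Gaussian vector; independent standard Gaussian scalars |

## B Classical Tools

**(B1) Welch bound.** A random vector $u$ in a $j$-dimensional space satisfies $\mathbb E(u\cdot u')^2=\|\mathbb Euu^\top\|_F^2\ge(\mathbb E|u|^2)^2/j$.

**(B2) Entropy.** For $q,w\ge0$ we have $q\log(q/w)\ge q-w+(\sqrt q-\sqrt w)^2$. In particular, a probability density $q$ has relative entropy $\mathrm{KL}\ge\int(\sqrt q-1)^2$. We also use $\mathrm{TV}\le\sqrt{\mathrm{KL}}$ and
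$$\mathbb P_1(E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(E))}.$$

**(B3) Stochastic localization [12, 13].** Let $v$ be a bounded random vector, and let $Y_s$ be $sv$ plus an independent standard Brownian motion. Put $\Phi_s(y)=\log\mathbb Ee^{y\cdot v-s|v|^2/2}$. Given $Y_s$, the vector $v$ has mean $\nabla\Phi_s(Y_s)$ and covariance $\Gamma_s=\nabla^2\Phi_s(Y_s)$. Moreover,
$$d\Gamma_s=-\Gamma_s^2\,ds+\nabla^3\Phi_s(Y_s)\,d\mathsf B_s$$
for a Brownian motion $\mathsf B$. The mutual information between $v$ and $Y_s$ is at most $s\,\mathbb E|v|^2/2$.

## C Proofs

### C.1 Gaussian Projections

Limits in this subsection are taken as $d\to\infty$, with $L$ fixed. All laws may depend on a random environment, which is then regarded as part of the observation $Y$. Independence and moment hypotheses hold conditionally on the environment, with deterministic bounds. Tightness and the conclusions refer to the averaged law. The proofs bound expectations, so they cover this case unchanged.

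**Lemma C.1 (Posterior central limit theorem).** Let $v,X$ be independent vectors in a Euclidean space, with
$$|v|\le L,\qquad|X|^2\le Ld,\qquad\mathbb EXX^\top\preceq LI,\qquad\mathbb E(X\cdot X')^4=o(d^3).$$
Fix $t>0$. There is $s\in[td,2td]$ such that $Y=sv+\sqrt s\,g$, $m=\mathbb E[v|Y]$ and $\Gamma=\operatorname{Cov}(v|Y)$ satisfy $\mathbb E\|\Gamma\|_F^2\le(L^2+2)/(td)$ and
$$\log\mathbb E\big[e^{X\cdot(v-m)}\,\big|\,X,Y\big]-\tfrac12X^\top\Gamma X\to0\quad\text{in probability.}$$

*Proof.* Put $f_s(X,y)=X^\top\nabla^2\Phi_s(y)X\ge0$. Apply (B3) to $\operatorname{Tr}\Gamma_s$, and Itô's formula to $e^{-f_s(X,Y_s)}$. This gives
$$\int_0^\infty\mathbb E\big[\|\Gamma_s\|_F^2+e^{-f_s}|\nabla_yf_s|^2\big]\,ds\le L^2+2 .$$
Fix $s\in[td,2td]$ at which the integrand is at most $(L^2+2)/(td)$, and drop the index $s$. Constants may now depend on $t$ and $L$. The logarithm in the statement equals $\int_0^1(1-\theta)f(X,Y+\theta X)\,d\theta$. So it suffices to prove
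$$\int_0^1|f(X,Y+\theta X)-f(X,Y)|\,d\theta\to0\quad\text{in probability.}\tag{3}$$

*Smoothing in $X$.* Let $T$ be the integral operator with kernel $(X\cdot X')^2/(L^2d)$ with respect to the law of $X$. It is positive semidefinite and a contraction on $L^1$ and $L^2$, and $\|T\|_{HS}^2=o(d)$. The map $J$ sending a symmetric matrix $D$ to the function $X^\top DX$ satisfies $JJ^*=L^2d\,T$. Since $f=J\Gamma$, for every integer $n\ge1$,
$$\mathbb Ef^2\le C,\qquad\mathbb E\big((1-T)^nf\big)^2\le C/n .$$
Let $\Pi=1-(1-T)^n$. Its norm on $L^1$ is at most $2^n$, and $\|\Pi\|_{HS}\le n\|T\|_{HS}$.

Take a smooth $\vartheta$ with $0\le\vartheta'\le1$ that is the identity on $[0,B]$ and constant beyond $B+1$. Define $\tilde f(\cdot,y)=\Pi[\vartheta(f(\cdot,y))]$. Then
$$\mathbb E|f-\tilde f|\le C\big(n^{-1/2}+2^n/B\big).$$
Cauchy–Schwarz over the pair $(X,X')$, followed by $\mathbb EXX^\top\preceq LI$, gives
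$$\mathbb E|X\cdot\nabla_y\tilde f(X,Y)|\le\|\Pi\|_{HS}\big(L\,\mathbb E|\nabla_y\vartheta(f)|^2\big)^{1/2}\le n\,o(\sqrt d)\,(Ce^B/d)^{1/2}.$$
Both bounds tend to zero if $B=4^n$ and $n\to\infty$ slowly.

*Shifting $Y$.* The density $p$ of $Y$ is proportional to $e^{\Phi(y)-|y|^2/(2s)}$. By convexity of $\Phi$, for $0\le\theta\le1$,
$$p(y+\theta X)\ge p(y)\,e^{-|\xi|-L/(2t)},\qquad\xi=X\cdot(\nabla\Phi(y)-y/s).$$
At $y=Y$ we have $\xi=-\mathbb E[X\cdot g\,|\,X,Y]/\sqrt s$, so $\mathbb E\xi^2\le L/t$. For every function $H\ge0$ and every $\Lambda>0$, a change of variables gives
$$\mathbb E\big[\mathbf 1_{|\xi|\le\Lambda}H(X,Y+\theta X)\big]\le e^{\Lambda+L/(2t)}\,\mathbb EH(X,Y).$$
Thus $\mathbb EH(X,Y)\to0$ implies $\int_0^1H(X,Y+\theta X)\,d\theta\to0$ in probability. Taking $H=|f-\tilde f|$ and $H=|X\cdot\nabla_y\tilde f|$ proves (3). ∎

**Lemma C.2 (Null vectors are hard to predict).** Let $x_1,\dots,x_n$ be i.i.d. with a law $\mu$ on $\mathbb R^d$ satisfying (1), where $n=d-o(d)$. Let $v$ be a random vector with $|v|\le L$ that is orthogonal to them and vanishes when they are linearly dependent. Suppose the mutual information between $Y$ and $(x_1,\dots,x_n)$ is at most $td$. Then
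$$\limsup_{d\to\infty}\ \mathbb E\int\big|x\cdot\mathbb E[v|Y]\big|\,d\mu(x)$$
is bounded by a function of $t$ and $L$ that tends to zero with $t$.

*Proof.* Fix $\varepsilon\in(0,1)$ and a vector $w=\int h(x)x\,d\mu$ with $|h|\le1$. By (1), $|w|\le1$. In this proof $P_j$ projects onto the null space of the first $d-j$ vectors.

Suppose $\operatorname{rank}P_j=j$ and $|P_jw|\ge\varepsilon$. The next vector $x$ satisfies
$$\mathbb E|x\cdot P_jw|\ge w\cdot P_jw\ge\varepsilon^2,\qquad\mathbb E(x\cdot P_jw)^2\le1,\qquad\mathbb E|P_jx|^2\le j .$$
By the Paley–Zygmund and Markov inequalities, with probability at least $c=\varepsilon^8/32$,
$$|P_jw|^2-|P_{j-1}w|^2=(x\cdot P_jw)^2/|P_jx|^2\ge c/j .$$
Let $j_0=\lceil\theta d\rceil<j$. The conditional expectation of $\exp(-j_0\times\text{this decrement})$ is then at most $e^{-c^2j_0/(2j)}$. The decrements sum to at most one. Hence, for small $\theta=\theta(\varepsilon)$,
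$$\mathbb P\big(\operatorname{rank}P_{j_0}=j_0,\ |P_{j_0}w|\ge\varepsilon\big)\le\exp\Big(j_0-\frac{c^2j_0}2\sum_{j_0<j\le d}\frac1j\Big)\le e^{-\theta d}.$$
Now take $h(x)=\operatorname{sign}(x\cdot\mathbb E[v|Y])$, so that $w$ is a function of $Y$. By (B2), the same event has probability at most $t/\theta+o(1)$. The expectation in the statement equals $\mathbb E\,w\cdot v$, which is at most $L\varepsilon+Lt/\theta+o(1)$. ∎

A law $\mu$ on $\mathbb R^d$ satisfying (1) is called **$\delta$-diffuse** if there is a probability measure $\pi\le(1+\delta)\mu$ on $\mathbb R^d\setminus\{0\}$ such that $z=\sqrt d\,x/|x|$, with $x\sim\pi$, satisfies
$$\mathbb E(z\cdot z')^2\le(1+\delta)d,\qquad\mathbb E(z\cdot z')^4\le\delta d^3 .$$
Then $\delta\ge1/d$, and $\Sigma=\mathbb Ezz^\top$ satisfies $\|\Sigma-I\|_F^2\le\delta d$.

**Proposition C.3.** Let $\mu$ be $\delta$-diffuse with $\delta\to0$, and let $d/|x|^2$ be tight for $x\sim\pi$. Fix $r$. Let $V$ be a random $d\times r$ matrix whose columns satisfy the hypotheses on $v$ in Lemma C.2. Let $x,x'\sim\pi$ be fresh samples, and let $B\to\infty$ with $B^2\delta\to0$.

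Then there are an observation $Y$ of $V$ in independent noise, and symmetric $r\times r$ matrices $F(z)$ determined by $(Y,z)$, with the following properties.

(a) For each unit $\alpha\in\mathbb R^r$ we have $\alpha^\top F(z)\alpha=z^\top\Gamma_\alpha z$, where $\Gamma_\alpha$ is a function of $Y$ and
$$0\preceq\Gamma_\alpha\preceq\tfrac BdI,\qquad\operatorname{Tr}\Gamma_\alpha\le\mathbb E[|V\alpha|^2\,|\,Y],\qquad|\mathbb E_z\,z^\top\Gamma_\alpha z-\operatorname{Tr}\Gamma_\alpha|\le B\sqrt\delta .$$

(b) The distance between the law of $(V^\top z,V^\top z')$ given $(Y,x,x')$ and $\mathcal N(0,F(z))\otimes\mathcal N(0,F(z'))$ tends to zero in probability.

*Proof.* Let $\tilde z$ be the projection of $z$ onto the eigenspaces of $\Sigma$ with eigenvalues at most $2$. Projection does not increase $\mathbb E(z\cdot z')^4=\|\mathbb Ez^{\otimes4}\|^2$. So for fixed $t$, Lemma C.1 applies to $V$ and
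$$X=\tilde z\otimes\alpha+\tilde z'\otimes\alpha',$$
where $(\alpha,\alpha')$ is uniform in the unit ball of $\mathbb R^{2r}$. Let $m$ and $\Gamma^0$ be the resulting posterior mean and covariance.

Let $\Gamma$ be $\Gamma^0$ with its eigenvalues capped at $B/d$. Define $F$ by $\alpha^\top F(z)\alpha=(z\otimes\alpha)^\top\Gamma(z\otimes\alpha)$. Then (a) holds, the last bound because $\|\Sigma-I\|_F\|\Gamma_\alpha\|_F\le B\sqrt\delta$.

We have $\mathbb E\|\Gamma^0\|_F^2\le C/(td)$, and the part of $\Sigma$ above $2$ has Frobenius norm at most $2\sqrt{\delta d}$. Therefore
$$\mathbb E|(V-m)^\top(z-\tilde z)|^2\le C\sqrt{\delta/t},\qquad\mathbb EX^\top(\Gamma^0-\Gamma)X\le\frac C{tB},$$
$$\mathbb E\big((\tilde z\otimes\alpha)^\top\Gamma(\tilde z'\otimes\alpha')\big)^2\le\frac C{td}.$$
It follows that $X^\top\Gamma^0X-\alpha^\top F(z)\alpha-\alpha'^\top F(z')\alpha'\to0$ in probability. Also $F(z)$ is tight, by (a).

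Convex functions that converge in measure on a ball converge locally uniformly in its interior. So Lemma C.1 and the continuity theorem for Laplace transforms give (b) with $V-m$ in place of $V$.

Finally, by (B3), Lemma C.2 and the tightness of $d/|x|^2$, we have $m^\top z\to0$ in probability as $d\to\infty$ and then $t\to0$. Letting $t\to0$ slowly with $d$ proves (b). ∎

### C.2 Consequences of Good Conditioning

Here $a\ge0$ and $\mathbb P(\mathcal E)\ge p>0$. Constants depend only on $a,b,p$, and $N$ is large. Under $\mathbb Q=\mathbb P(\cdot\,|\,\mathcal E)$ the rows are exchangeable and linearly independent, so $\dim W_j=j$.

For $a<j\le M$, let $\nu_j$ be the $\mathbb Q$-law of an unrevealed row given $\mathcal F_j$. Put $h_j=\mathbb E_{\mathbb Q}\mathrm{KL}(\nu_j\|\mu)$. For $j\ge a+2$, let $I_j$ be the mutual information of two unrevealed rows given $\mathcal F_j$. The chain rule gives
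$$\sum_jh_j\le\log(1/p),\qquad I_j=h_{j-1}-h_j .$$
Hence $h_j$ is nonincreasing, $h_j\le C/(j-a)$, and $\sum_jI_j\le C$.

Let $q_j$ be the conditional density of two unrevealed rows with respect to $\nu_j\otimes\nu_j$. Let $c_j(x,y)$ be the cosine of the angle between $P_jx$ and $P_jy$. Write $\langle\cdot\rangle_j$ for integration against $\nu_j\otimes\nu_j$. If $y$ is the next row, then
$$|P_{j-1}x|^2=|P_jx|^2\big(1-c_j(x,y)^2\big).\tag{4}$$

**Lemma C.4 (Distances are not small).** For all $\Lambda\ge1$, we have $\mathbb Q(|A^+e_N|^2\ge\Lambda)\le C\Lambda^{-1/4}$.

*Proof.* Put $\alpha_j=|P_jx_N|^{-2}$, so that $\alpha_{a+1}=|A^+e_N|^2\le bN$. For $a+2\le j\le M/2$, let $l=M-j+1$, and let $H$ be the inverse Gram matrix of the rows $1,\dots,l,N$. By the Schur complement formula and interlacing,
$$\alpha_{j-1}-\alpha_j=H_{Nl}^2/H_{ll},\qquad\sum_iH_{il}^2/H_{ll}\le\|H\|\le bN .$$
Exchangeability and (4) therefore give
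$$\mathbb E_{\mathbb Q}\big[\alpha_j\,c_j(x_N,x_l)^2\big]\le\mathbb E_{\mathbb Q}[\alpha_{j-1}-\alpha_j]\le2b .$$
Apply (B1) to the direction of $P_jx$, multiplied by the indicator of $|P_jx|^2\le1/\Lambda$. Using $1\le2q_j+2(\sqrt{q_j}-1)^2$ and (B2), we get
$$\mathbb Q(\alpha_j\ge\Lambda)^2/j\le2\,\mathbb E_{\mathbb Q}[c_j^2\,\mathbf 1_{\alpha_j\ge\Lambda}]+2I_j\le4b/\Lambda+2I_j .$$
We may assume that $\Lambda$ is large and at most $bN$. Put $n=\lceil\sqrt\Lambda\rceil$. Some $j\in(n,2n]$ has $I_j\le h_n/n\le C/\Lambda$. For this $j$,
$$\mathbb Q(\alpha_{a+1}\ge2\Lambda)\le\mathbb Q(\alpha_j\ge\Lambda)+2bj/\Lambda\le C\Lambda^{-1/4}.\qquad∎$$

**Lemma C.5 (Most projections are diffuse).** For $a+2\le j\le M$ we have $\mathbb E_{\mathbb Q}|\log R_j(x_N)|\le C$. Moreover, there are numbers $\epsilon_j\ge h_j+j^{-2}$ with $\sum_j\epsilon_j\le C$ such that $\mu_j$ is $C\sqrt{j\epsilon_j}$-diffuse with $\mathbb Q$-probability at least $1-C\sqrt{j\epsilon_j}$.

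*Proof.* Put $\ell_j=\mathbb E_{\mathbb Q}\log R_j(x_N)$. By (1), $\mathbb E_{\mathbb Q}R_j(x_N)\le1/p$, so $\ell_j\le C$. By Lemma C.4, $\ell_{a+1}\ge-C$.

Let $w_j=(1-c_j^2)\,j/(j-1)$ and $D_j=\ell_j-\ell_{j-1}+I_j$. By (4) and (B2),
$$D_j=\mathbb E_{\mathbb Q}\Big\langle q_j\log\frac{q_j}{w_j}\Big\rangle_j\ge\mathbb E_{\mathbb Q}\frac{j\langle c_j^2\rangle_j-1}{j-1}+\mathbb E_{\mathbb Q}\big\langle(\sqrt{q_j}-\sqrt{w_j})^2\big\rangle_j .$$
Both terms are nonnegative, the first by (B1). Telescoping gives $\sum_jD_j\le C$ and $\ell_j\ge-C$. Together with $\mathbb E_{\mathbb Q}R_j\le1/p$, this proves the first claim.

Put $\epsilon_j=D_j+I_j+h_j+j^{-2}$. Since $w_j\le2$, we have $c_j^4\le2j^{-2}+12(1-\sqrt{w_j})^2$. Also $\mathbb E_{\mathbb Q}\langle(1-\sqrt{w_j})^2\rangle_j\le2D_j+2I_j$. So each of the nonnegative quantities
$$j\langle c_j^2\rangle_j-1,\qquad j\langle c_j^4\rangle_j,\qquad\mathrm{TV}(\nu_j,\mu)$$
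has mean at most $24j\epsilon_j$. For the last one we used $\sqrt{h_j}\le\sqrt{\epsilon_j}\le j\epsilon_j$. By Markov's inequality, all three are at most $\sqrt{j\epsilon_j}$ with the stated probability. In that case take for $\pi$ the normalized measure $\min(\nu_j,\mu)$, pushed forward by $P_j$. ∎

### C.3 Proof of Theorem 4.3

First let $a\ge0$. Let $\mathcal B$ be the event that the first $N-r$ rows are linearly independent and $\operatorname{dist}(\mu_V,\mathcal M_{r+a})>\varepsilon$. Suppose, for a contradiction, that $\mathbb P(\mathcal E\cap\mathcal B)\ge p>0$ along a sequence of laws with $N\to\infty$.

**Step 0: Choice of dimensions.** Pass to a subsequence along which, for each $j$, $\epsilon_j\to\bar\epsilon_j$ and the $\mathbb Q$-law of $\log R_j(x_N)$ converges to a law $\mathcal L_j$. The family $(\mathcal L_j)$ is tight. Since $\sum_j\bar\epsilon_j<\infty$, there is a set $\mathcal J\subset\mathbb N$ of density one along which $j\bar\epsilon_j\to0$.

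For each $d$, choose $N=N(d)$ so large that, for all $a+2\le j\le d$, we have $\epsilon_j\le2\bar\epsilon_j$ and the above law is within $1/d$ of $\mathcal L_j$. Let $\delta=C\sqrt{2d\bar\epsilon_d}$, with $C$ from Lemma C.5. Call a sequence of pairs $(k,d)\in\mathcal J^2$ *admissible* if $k\to\infty$ and $k^2\delta\to0$. This implies $k=o(d)$.

Define $\mathbb P^*$ as follows. The first $M-d$ rows have law $\mathbb Q$ conditioned on $\mu_d$ being $\delta$-diffuse, an event of probability $1-o(1)$. The remaining rows are independent with law $\mu$. Then
$$\mathbb P^*(\mathcal B)\ge\mathbb E\big[\mathbb P(\mathcal E|\mathcal F_d)\,\mathbb P(\mathcal B|\mathcal F_d)\big]-o(1)\ge p^2-o(1).\tag{5}$$
On the first $M-k+1$ rows, the total variation distance between $\mathbb P^*$ and $\mathbb Q$ is at most $o(1)+(\sum_{j=k}^dh_j)^{1/2}$, which tends to zero. So under $\mathbb P^*$, along any admissible sequence:

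- with probability $1-o(1)$, $\dim W_k=k$ and $\mu_k$ is $o(1)$-diffuse;
- for a fresh $x\sim\mu$, the laws of $\log R_k(x)$ and $\log R_d(x)$ are within $o(1)$ of $\mathcal L_k$ and $\mathcal L_d$.

We now work under $\mathbb P^*$. In Steps 1–3 the ambient space is $W_d$, the environment is $\mathcal F_d$, and $\pi,z,\Sigma$ belong to $\mu_d$.

**Step 1: Projected lengths are preserved.** We claim that, along every admissible sequence,
$$|P_kz|^2/k=R_k(x)/R_d(x)\to1\quad\text{in probability.}\tag{6}$$

Let $D$ be $\mathcal F_k$-measurable with $0\preceq D\preceq P_k$, and put $v=D^{1/2}g/\sqrt k$. Replace $v$ by zero if $|v|^2>2$, and both $v$ and $D$ by zero if $\dim W_k\ne k$. These events have probability $o(1)$. Apart from them, given the rows and $z$, the variable $z\cdot v$ is centered Gaussian with variance $q_D(z)=z^\top Dz/k$. This variance is tight.

Apply Proposition C.3 to the single column $v$. Write $F(z)=z^\top\Gamma z$ and $S=\operatorname{Tr}\Gamma\le2$. Pass to a subsequence along which $(q_D(z),F(z),S)$ converges in law, and denote the limit by $(\bar q,\bar F,\bar S)$. The limit law of $z\cdot v$ is that of $\sqrt{\bar q}\,Z$ and also that of $\sqrt{\bar F}\,Z$. By (a) and Fatou's lemma,
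$$\mathbb E[\bar F\,|\,\bar S]\le\bar S,\qquad\mathbb E\bar q=\mathbb E\bar F\le\mathbb E\bar S\le\liminf\mathbb E\operatorname{Tr}D/k .\tag{7}$$

Take $D=P_k$. By (7), every subsequential limit $(U,U')$ of $(\log R_d(x),\log R_k(x))$ satisfies $\mathbb Ee^{U'-U}\le1$. Hence $\mathbb E(U'-U)\in[-\infty,0]$. Let $[\,\cdot\,]_n$ denote truncation to $[-n,n]$. Monotone convergence, applied to the positive and negative parts, gives
$$\mathbb E(U'-U)=\lim_{n\to\infty}\big(\mathbb E[U']_n-\mathbb E[U]_n\big).$$
This depends only on the two marginal laws. Both are limit points of $(\mathcal L_j)_{j\in\mathcal J}$, so another admissible sequence produces them in the opposite order. Therefore $\mathbb E(U'-U)=0$. Equality in Jensen's inequality gives $U'=U$, which proves (6).

**Step 2: Overlaps in the two dimensions decorrelate.** Fix an admissible sequence, and take $k'\in\mathcal J$ with $k'/k\to2$. For $k\le j\le k'$, define
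$$\varphi_j(x)=\big[\log(|P_jz|^2/k)\big]_2,\qquad u_j(x)=\mathbf 1_{|\varphi_j(x)|\le1}\,\frac{P_jz}{|P_jz|}.$$
For $j>k$, let $\Delta_j(x,x')$ be the value of $\varphi_j(x)-\varphi_{j-1}(x)$ when row $M-j+1$ equals $x'$. By (4),
$$\Delta_j(x,x')\ge\kappa_j(x,x'):=(u_j(x)\cdot u_j(x'))^2 .$$

Take $x,x'\sim\pi$. By (6) for $k$ and $k'$, and monotonicity of $|P_jz|$ in $j$, all the indicators equal one with probability $1-o(1)$. So (B1) gives $\mathbb E\kappa_j\ge(1-o(1))/j$, uniformly in $j$. On the other hand,
$$\sum_{k<j\le k'}\mathbb E\Delta_j\le(1+\delta)\,\mathbb E(\varphi_{k'}-\varphi_k)\to\log2 .$$
Consequently
$$\sum_{k<j\le k'}\mathbb E(\Delta_j-\kappa_j)\to0.\tag{8}$$

Consider the kernel
$$T^\circ(x,x')=(z\cdot z')^2/d-1=\langle zz^\top-I,\ z'z'^\top-I\rangle_F/d .$$
It is positive semidefinite and at least $-1$. Diffuseness gives
$$\mathbb E(T^\circ)^2\le2\delta d,\qquad\mathbb E_x|\mathbb E_{x'}T^\circ|\le\operatorname{Tr}(\Sigma\,|\Sigma-I|)/d\le2\sqrt\delta .$$

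Fix $\mathcal F_d$ and $x$, and let $H=T^\circ(x,\cdot)\,d\pi/d\mu_d$. The variable $\varphi_{j-1}(x)$ is bounded by $2$ and is a symmetric function of $n=d-j+1\ge d/2$ independent rows $y_1,\dots,y_n$. By symmetry,
$$|\operatorname{Cov}(H(y_n),\varphi_{j-1})|=\Big|\operatorname{Cov}\Big(\frac1n\sum_iH(y_i),\varphi_{j-1}\Big)\Big|\le\frac{2\|H\|_{L^2(\mu_d)}}{\sqrt n}.$$
The variable $\varphi_j(x)$ does not depend on $y_n$. So
$$|\mathbb E\,H(y_n)(\varphi_j-\varphi_{j-1})|\le4\,|\mathbb EH(y_n)|+2\|H\|_{L^2(\mu_d)}/\sqrt n .$$
Averaging over $x$ and $\mathcal F_d$ gives $|\mathbb E\,T^\circ\Delta_j|\le C\sqrt\delta$.

Now use $T^\circ\ge-1$, $\Delta_j\ge\kappa_j$ and (8):
$$\sum_{k<j\le k'}\mathbb E\,T^\circ\kappa_j\le\sum_j\mathbb E\,T^\circ\Delta_j+\sum_j\mathbb E(\Delta_j-\kappa_j)\le Ck\sqrt\delta+o(1)\to0 .$$
Each term on the left is nonnegative, because a product of positive semidefinite kernels is positive semidefinite. Since $\mathcal J$ has density one, some $j\in\mathcal J\cap(k,k']$ has $j\,\mathbb E\,T^\circ\kappa_j\to0$. Rename this $j$ as $k$. The sequence is still admissible, and with $u=u_k(x)$,
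$$\eta:=k\,\mathbb E\big[T^\circ(x,x')\,(u\cdot u')^2\big]\to0.\tag{9}$$

**Step 3: Quadratic forms concentrate in $W_k$.** Put $\hat x=P_kx/|P_kx|$, with $\hat x=0$ if $P_kx=0$. We claim that
$$\sup_{0\preceq D\preceq P_k}\iint|\hat x^\top D\hat x-\hat x'^\top D\hat x'|\,d\mu(x)\,d\mu(x')\to0\quad\text{in probability.}\tag{10}$$

Choose a measurable maximizer $D$, and use the construction of Step 1 with $B^2(\delta+\eta)\to0$. By (6), $q_D+q_{P_k-D}\to1$. Adding (7) for $D$ and for $P_k-D$ forces equality in both. Hence $\mathbb E[\bar F\,|\,\bar S]=\bar S$.

Let $w(x)=(u\cdot D^{1/2}g)^2$. Then $\mathbb Ew^2\le3$, and $w-(z\cdot v)^2\to0$ in probability by (6). Since $\|\Gamma\|_F\le B/\sqrt d$,
$$\big|\mathbb E_x\,w\,(F(z)-S)\big|=\big|\langle\Gamma,\mathbb E_x\,w\,(zz^\top-I)\rangle_F\big|\le B\,\big(\mathbb E_{x,x'}\,T^\circ\,w(x)w(x')\big)^{1/2}.$$
Next,
$$\mathbb E_g\,w(x)w(x')=(u^\top Du)(u'^\top Du')+2(u^\top Du')^2 .$$
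This kernel is at most $(k+2)(u\cdot u')^2$ in the positive semidefinite order. Indeed, $(\operatorname{Tr}DE)^2+2\operatorname{Tr}(DEDE)\le(k+2)\|E\|_F^2$ for every symmetric $E$. So (9) gives
$$|\mathbb E\,w\,(F(z)-S)|\le B\sqrt{3\eta}\to0 .$$

By (b), $(w,F(z),S)$ converges in law to $(\bar FZ^2,\bar F,\bar S)$, with $Z$ independent of $(\bar F,\bar S)$. Fatou's lemma and the uniform integrability of $wS$ give
$$\mathbb E\bar F^2\le\liminf\mathbb E\,wF(z)=\lim\mathbb E\,wS=\mathbb E\bar F\bar S=\mathbb E\bar S^2 .$$
Thus $\bar F=\bar S$. By (b) again, $(z\cdot v,z'\cdot v)$ converges in law to $\sqrt{\bar S}\,(Z,Z')$.

We now compute this limit in a second way. Given the rows and $z,z'$, the pair is Gaussian with variances $q_D(z),q_D(z')$ and covariance $z^\top Dz'/k$. This covariance tends to zero in probability, because $\mathbb E(x^\top Dx')^2\le(1+\delta)^2k$ by (1) and $1/R_d$ is tight.

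Let $(\bar q,\bar q')$ be a joint limit of the two variances. Comparing fourth moments in the two descriptions of the limit law gives $\mathbb E\bar q^2=\mathbb E\bar S^2=\mathbb E\bar q\bar q'$. Hence $\bar q=\bar q'$. This holds along every subsequence, and with (6) it proves (10).

**Step 4: Conclusion.** Apply Proposition C.3 once more, now in $W_k$ with environment $\mathcal F_k$, conditioned on $\dim W_k=k$ and on $\mu_k$ being $o(1)$-diffuse. Use the matrix $V$ of the theorem, replaced by zero if the first $N-r$ rows are dependent. Let $B\to\infty$ so slowly that $B$ times the supremum in (10) still tends to zero in probability.

By (a) and (10), $F(z)-F(z')\to0$. So $F(z)-\Theta\to0$ in probability for some $Y$-measurable matrix $\Theta$. By the trace bounds in (a), we may take $0\preceq\Theta\preceq I$.

For a bounded Lipschitz function $\phi$, put $\bar\phi(x)=\mathbb E_g\,\phi(\sqrt{R_k(x)}\,\Theta^{1/2}g)$. We have $V^\top x=\sqrt{R_k(x)}\,V^\top z$. Writing the square below as an integral over $(x,x')$ and using (b), we obtain
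$$\mathbb E\Big(\int\big(\phi(V^\top x)-\bar\phi(x)\big)\,d\mu(x)\Big)^2\to0 .$$
Since $\int R_k\,d\mu\le1$, the law of $\sqrt{R_k(x)}\,\Theta^{1/2}g$ given $Y$ belongs to $\mathcal M_{r+a}$. All laws involved lie in the compact set defined by (1). Hence $\mathbb P^*(\mathcal B)\to0$, contradicting (5).

**Step 5: The case $a<0$.** Append $|a|$ independent standard Gaussian columns $G_0$ to $A$. The square matrix $\tilde A=[A,G_0]$ has i.i.d. rows satisfying (1). On $\mathcal E$, let the columns of $O$ be an orthonormal basis of $\ker A^\top$. Solving the system by blocks gives
$$\|\tilde A^{-1}\|\le\|A^+\|+(1+\|A^+G_0\|)\,\|(O^\top G_0)^{-1}\| .$$
Given $A$, we have $\mathbb E\|A^+G_0\|_F^2\le|a|bN$, and $O^\top G_0$ is a standard Gaussian $|a|\times|a|$ matrix. So on $\mathcal E$ we have $\|\tilde A^{-1}\|^2\le b'N$, except with a probability that tends to zero as $b'\to\infty$.

Padded with zeros, the columns of $V$ lie in the null space of the first $N-r$ rows of $\tilde A$. Orthogonal projections send $\mathcal M_r$ into $\mathcal M_{r+a}$ and do not increase distances between laws. The claim therefore follows from the square case. ∎

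### C.4 From the Last Rows to the Singular Values

**Proposition C.6.** Fix $a\in\mathbb Z$ and $b>0$, and put $\beta_l=1/(Ns_l(A)^2)$. Let $\mathcal C\subset\mathbb R^{l_0}$ be closed and stable under decreasing coordinates. Then
$$\limsup_{N\to\infty}\ \sup_\mu\ \mathbb P\big(\mathcal E,\ (\beta_l)_{l\le l_0}\in\mathcal C\big)\le\mathbb P\big((\gamma_l)_{l\le l_0}\in\mathcal C\big).$$

*Proof.* Take a sequence attaining the upper limit. We may assume $\mathbb P(\mathcal E)\ge p>0$. Fix a small $\varepsilon>0$, then a large $\Lambda$, then a large $r$.

*Sampling.* Put $\mathsf h_i=A^+e_i$. On $\mathcal E$, the $\beta_l$ are the largest eigenvalues of $N^{-1}\sum_i\mathsf h_i\mathsf h_i^\top$. We have
$$\mathbb P(\mathcal E,\ |\mathsf h_i|^2>\Lambda)\le C\Lambda^{-1/4},\tag{11}$$
by Lemma C.4 if $a\ge0$, and by exchangeability and Markov's inequality if $a<0$.

Let $J$ consist of those among the last $r$ indices for which $|\mathsf h_i|^2\le\Lambda$. Given the unordered rows, the last $r$ form a uniform subset. So $r^{-1}\sum_{i\in J}\mathsf h_i\mathsf h_i^\top$ differs from the corresponding truncated average over all rows by at most $\Lambda^2/r$ in mean squared Frobenius norm.

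Take $V$ as in Theorem 4.3 and put $\hat h_i=V^\top\mathsf h_i$. Write $\operatorname{eig}_l$ for the $l$-th largest eigenvalue. On $\mathcal E$, outside an event of probability $\varepsilon$,
$$\beta_l\ge\frac1r\operatorname{eig}_l\Big(\sum_{i\in J}\hat h_i\hat h_i^\top\Big)-\varepsilon\qquad(l\le l_0).\tag{12}$$
Let $\hat A$ have rows $V^\top x_i$ and let $\hat H$ have columns $\hat h_i$, for the last $r$ indices. On $\mathcal E$ we have $\hat A\hat H=I$ if $a\ge0$, and $\hat H\hat A=I$ if $a<0$.

*Passing to the limit.* By (11), $\mathbf 1_{\mathcal E}\hat H$ is tight. Let $N\to\infty$ along a subsequence on which $\mathbf 1_{\mathcal E}$, $\mu_V$, $\hat A$, $J$, $\mathbf 1_{\mathcal E}\hat H$ and $\mathbf 1_{\mathcal E}(\beta_l)_{l\le l_0}$ converge jointly in law. Keep the same names for the limits.

Given $\mu_V$, the rows of $\hat A$ are still i.i.d. with law $\mu_V$. By Theorem 4.3, $\mu_V\in\mathcal M_{r+a}$ on $\mathcal E$. After enlarging the probability space, we may therefore write on $\mathcal E$
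$$\hat A=\operatorname{diag}(\sqrt{\zeta_i})\,G\,\Theta^{1/2}.$$
Here $G$ is a standard Gaussian $r\times(r+a)$ matrix independent of $(\zeta,\Theta)$, and $0\preceq\Theta\preceq I$. Given $\mu_V$, the $\zeta_i$ are i.i.d. with mean at most one.

*Comparison with $G$.* Let $\mathcal U\subset\mathbb R^r$ be spanned by $\ker G^\top$ and the left singular vectors for $s_1(G),\dots,s_{l_0}(G)$. It is a uniformly distributed subspace of bounded dimension, independent of $\zeta$. We claim that on $\mathcal E$, outside an event of probability $\varepsilon$,
$$\sum_{i\in J}\frac{u_i^2}{\zeta_i+\varepsilon}\ge(1-3\varepsilon)|u|^2\qquad\text{for all }u\in\mathcal U.\tag{13}$$
Let $U$ be a Haar orthonormal basis of $\mathcal U$, with rows $U_i$. The weights $1/(\zeta_i+\varepsilon)$ are at most $1/\varepsilon$. By Jensen's inequality, their conditional mean is at least $1/(1+\varepsilon)$. The law of large numbers then gives $\sum_iU_iU_i^\top/(\zeta_i+\varepsilon)\succeq(1-2\varepsilon)I$ with probability tending to one as $r\to\infty$.

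The indices outside $J$ contribute at most $\varepsilon^{-1}\big((r-|J|)\sum_i|U_i|^4\big)^{1/2}$. Since $\mathbb E\sum_i|U_i|^4\le C/r$, (11) makes this small in probability for large $\Lambda$, uniformly in $r$. This proves (13).

The matrix $H'=\Theta^{1/2}\hat H\operatorname{diag}(\sqrt{\zeta_i})$ is a right inverse of $G$ if $a\ge0$, and a left inverse if $a<0$. Let $\xi$ lie in the span of the right singular vectors for $s_1(G),\dots,s_l(G)$. In both cases $H'^\top\xi\in(G^+)^\top\xi+\ker G^\top$. So $H'^\top\xi$ lies in $\mathcal U$ and has length at least $|\xi|/s_l(G)$.

Put $w=\Theta^{1/2}\xi$. Then $|w|\le|\xi|$ and $(H'^\top\xi)_i=\sqrt{\zeta_i}\,\hat h_i\cdot w$. By (13),
$$\sum_{i\in J}(\hat h_i\cdot w)^2\ge(1-3\varepsilon)\,\frac{|\xi|^2}{s_l(G)^2}.$$
In particular, the vectors $w$ fill an $l$-dimensional space. By the min–max principle and (12),
$$\beta_l\ge\frac{1-3\varepsilon}{r\,s_l(G)^2}-\varepsilon\qquad(l\le l_0).$$
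Both (12) and membership in $\mathcal C$ are closed conditions. The upper limit in the statement is therefore at most
$$\mathbb P\Big(\Big(\frac{1-3\varepsilon}{r\,s_l(G)^2}-\varepsilon\Big)_{l\le l_0}\in\mathcal C\Big)+2\varepsilon .$$
Let $r\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 4.2.** Apply Proposition C.6 with $b=t_1^{-2}$ and $\mathcal C=\prod_l(-\infty,t_l^{-2}]$. In the square case, Gaussian rows attain the bound by Edelman's theorem. ∎

### C.5 Proof of Theorem 4.1

**Lemma C.7 (Away from the threshold).** Let $n=\min(M,N)\to\infty$ and $|a|\to\infty$. For each $\varepsilon\in(0,1)$,
$$\sup_\mu\ \mathbb P\big(\mathcal V(A)\le(1-\varepsilon)n/|a|\big)\to0 .$$

*Proof.* Suppose $a>0$. On the event of full rank, let $H=(AA^\top)^{-1}$. For a set $I$ of $k$ rows, $1/\det H_{II}$ is a product of squared distances from successive rows to subspaces of codimensions $a+k,\dots,a+1$. By (1), its expectation on that event is at most $(a+k)^k$.

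By Maclaurin's inequality, the average of $\det H_{II}$ over $I$ is at most $(\mathcal V(A)/N)^k$. Jensen's inequality then gives $\mathbb E(N/\mathcal V(A))^k\le(a+k)^k$. Apply Markov's inequality with $k=\min(N,\lfloor\varepsilon a/2\rfloor)$.

Suppose $a<0$. Draw $k$ more rows and put $S_j=\sum_{i\le j}x_ix_i^\top$. Given a full-rank $A$, each new row multiplies the determinant by a factor of conditional mean at most $1+\mathcal V(A)$. By Jensen's inequality, the Cauchy–Binet formula and exchangeability, with $0/0=0$,
$$\mathbb E(1+\mathcal V(A))^{-k}\le\mathbb E\frac{\det S_N}{\det S_{N+k}}\le\frac{\binom NM}{\binom{N+k}M}\le\Big(1+\frac M{|a|+k}\Big)^{-k}.$$
Take $k=\lfloor\varepsilon|a|/2\rfloor$. Markov's inequality bounds the probability by $e^{-\varepsilon kM/(2N)}$. This tends to zero because $|a|M/N\ge\min(|a|,M)/2$. ∎

Suppose Theorem 4.1 fails for some $\varepsilon\in(0,1)$ along a sequence with $n\to\infty$. By (2), its left side is at most $\mathbb P(\mathcal V(A)\le\tau)$. After passing to a subsequence, either $|a|\to\infty$ or $a$ is constant.

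*Case $|a|\to\infty$.* The inverse Wishart mean is $\mathbb E\mathcal V(G)=n/(|a|-1)$. With Lemma C.7, this gives $|a|\mathcal V(G)/n\to1$ in probability. If $\tau\le(1-\varepsilon/3)n/|a|$, the left side tends to zero. Otherwise $(1+\varepsilon)\tau\ge(1+\varepsilon/3)n/|a|$, and the Gaussian probability tends to one. Either way we have a contradiction.

*Case $a$ constant.* We may assume $\tau/N\to\tau_0\in[0,\infty]$. If $\tau_0=\infty$, the Gaussian probability tends to one. Otherwise apply Proposition C.6 with $b>\tau_0$ and $\mathcal C=\{\sum_{l\le l_0}\beta_l\le b\}$. Letting $l_0\to\infty$ and then $b\downarrow\tau_0$ gives
$$\limsup\mathbb P(\mathcal V(A)\le\tau)\le\mathbb P\Big(\sum_l\gamma_l\le\tau_0\Big).$$
If $\tau_0=0$, the right side is zero. If $\tau_0>0$, it is at most
$$\mathbb P\Big(\sum_l\gamma_l<(1+\varepsilon)\tau_0\Big)\le\liminf\mathbb P\big(\mathcal V(G)\le(1+\varepsilon)\tau\big).$$
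Each possibility contradicts the assumed failure, and Theorem 4.1 follows. ∎
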